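# On the Worst-Case Convergence of Conjugate Gradient Type Methods for Shifted Hermitian Matrices with Outlying Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A=T+i\sigma I$, with $T$ Hermitian and $\sigma\ne0$ real. Suppose that at most $m$ distinct eigenvalues of $T$ lie outside a given interval, in unknown positions. We determine the worst-case residual of the minimal residual method, in exact arithmetic, for every step and every $m$. For the interval $[0,\beta]$, $m\ge1$, and $\kappa=(1+\beta^2/\sigma^2)^{1/2}\ge2$, the worst-case number of steps for a reduction by $\varepsilon\le1/2$ has the order $m+\sqrt{\kappa L(L+m)}$, where $L=\log(2/\varepsilon)$. The same order holds for the minimal error method. In this setting we also find, for every degree, a polynomial preconditioner that is optimal up to an absolute constant among those which preserve the shift structure and are chosen independently of $T$.

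*Subject Classification:* AMS(MOS): 65F10, 41A50, 30C85.

## 1. Introduction

Discretizations of damped wave problems lead to linear systems $Ax=b$ with

$$A=T+i\sigma I,\qquad T=T^H,\qquad \sigma>0. \tag{1}$$

The case $\sigma<0$ follows by conjugation. Freund [8] analyzed the minimal residual (MR) and minimal error (ME) methods for (1) when an interval $[\alpha,\beta]$ contains the spectrum of $T$. Put

$$a=\frac{\beta+\alpha+2i\sigma}{\beta-\alpha},\qquad R+\frac1R=|a-1|+|a+1|,\quad R>1.$$

The relative MR residual after $k$ steps is at most $E_k(a)$, the least maximum norm on $[-1,1]$ of a polynomial $p$ of degree at most $k$ with $p(a)=1$. By [8, Theorem 1], for every $a\notin[-1,1]$ and $k\ge1$,

$$R^{-k}<E_k(a)\le\frac{2}{R^k+R^{-k}}. \tag{2}$$

For purely imaginary $a$, Freund and Ruscheweyh [9] had found $E_k(a)=2/(R^k+R^{k-2})$. Yuditskii [15] later solved the problem for all nonreal $a$; see also [5]. Further improvement therefore requires more information on $T$.

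The introduction of [8] points to such information: in applications, $T$ is usually indefinite but often has few negative eigenvalues. The bound (2) cannot exploit this. Set

$$\kappa=\sqrt{1+\beta^2/\sigma^2},\qquad L=\log(2/\varepsilon). \tag{3}$$

For large $\kappa$ and a spectrum in $[0,\beta]$, (2) guarantees a reduction by $\varepsilon$ in about $L\sqrt{\kappa/2}$ steps. One eigenvalue at $-\beta$ raises this estimate to about $\kappa L$.

The usual treatment of outliers places a zero of the residual polynomial at each of them [1,4,7]. Taking the worst position for each zero separately gives a delay that is linear in their number. For Hermitian positive definite systems, Beckermann and Kuijlaars [3] and Beckermann and Helart [2] obtained finer estimates by potential theory. These use the positions of the eigenvalues or their distribution.

In this paper, only the number $m$ of eigenvalues outside $[\alpha,\beta]$ is given. We find the exact worst-case MR residual for all $k$, $m$, and nonreal $a$. The problems solved in [9,15] are the case $m=0$. For the interval $[0,\beta]$, the worst-case number of steps is asymptotic to

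$$\sqrt{\tfrac{\pi}{2}\,\kappa\,mL}\qquad\text{as}\quad \varepsilon\to0,\quad m/L\to\infty,\quad m/(\kappa L)\to0. \tag{4}$$

In this range the cost grows only with the square root of the number of negative eigenvalues. This also affects polynomial preconditioning. The Chebyshev preconditioner of [8], built on the extreme eigenvalues, can need about $\kappa L$ products with $T$ even for $m=1$. We show how the interval should be chosen instead.

Section 2 reduces the problem to one on Lagrange interpolation, which is solved in Section 3. Section 4 gives error bounds for MR and ME. Iteration counts follow in Section 5, and preconditioners are treated in Section 6.

Exact arithmetic is assumed throughout. We write $S=[-1,1]$, $d(z)=(z-a)(z-\bar a)$, and $\Pi_k$ for the complex polynomials of degree at most $k$. A *potential with measure* $\mu$ is a function $\mathrm{const}+\int\log|z-x|\,d\mu(x)$, where $\mu\ge0$ is finite with compact support in $\mathbb R$. For a finite union $\Sigma$ of compact real intervals, $g_\Sigma(z,\zeta)$ is the Green function of its complement, extended by zero to $\Sigma$. Further, $g_\Sigma(z)=g_\Sigma(z,\infty)$, and $\omega_\zeta$ is harmonic measure on $\Sigma$ seen from $\zeta$.

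We use the following standard facts [14]. The function $g_\Sigma$ is a potential with measure $\omega_\infty$, and

$$g_\Sigma(z,\zeta)+\log|z-\zeta|=g_\Sigma(\zeta)+\int\log|z-x|\,d\omega_\zeta(x), \tag{5}$$

$$g_S(z)=\frac1\pi\int_0^\pi\log|2(z-\cos t)|\,dt,\qquad \cosh g_S(z)=\frac{|z-1|+|z+1|}{2}. \tag{6}$$

## 2. Reduction to an interpolation problem

Let $\hat T=((\beta+\alpha)I-2T)/(\beta-\alpha)$. Then $A$ is a multiple of $aI-\hat T$, and the MR residuals $r_k=b-Ax_k$ satisfy

$$\|r_k\|=\min\{\|p(\hat T)r_0\|:\ p\in\Pi_k,\ p(a)=1\}.$$

Let $\mathcal T_m$ consist of the Hermitian matrices $T$, of any order, with at most $m$ distinct eigenvalues outside $[\alpha,\beta]$. We seek

$$E_{k,m}(a)=\sup_{T\in\mathcal T_m,\ r_0\ne0}\frac{\|r_k\|}{\|r_0\|}.$$

This quantity is unchanged when $a$ is replaced by $\bar a$ or $-a$. We therefore assume $\operatorname{Re}a\ge0$ and $\operatorname{Im}a>0$.

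For a normal matrix, the worst relative MR residual equals the corresponding min-max value on its spectrum [10,11]. Hence $E_{k,0}(a)=E_k(a)$, and this identity also holds for real $a\notin S$.

Call a real set $Y=\{y_0<\dots<y_k\}$ *admissible* if at most $m$ of its points lie outside $S$. With the Lagrange basis $\phi_0,\dots,\phi_k$ of $Y$, put

$$M(Y)=\sum_{j=0}^k|\phi_j(a)|.$$

The role of $M$ for normal matrices of order $k+1$ is known from Liesen and Tichý [12].

**Proposition 1.** *a) $E_{k,m}(a)=\sup 1/M(Y)$ over all admissible $Y$. The value $1/M(Y)$ is attained by $\hat T=\operatorname{diag}(y_j)$ and $r_0=(|\phi_j(a)|^{1/2})_j$.*

*b) $E_{k+1,m+1}(a)\ge E_{k,m}(a)$. In particular, $E_{k,m}(a)=1$ for $k\le m$.*

*Proof.* a) If $r_0$ generates a cyclic subspace of dimension at most $k$, then $r_k=0$. Otherwise, let $H$ be the Lanczos matrix of order $k+1$ for $\hat T$ and $r_0$, and let $Y$ be its spectrum. The restriction of $\hat T$ to the cyclic subspace has simple eigenvalues, and $H$ is a compression of it. By Cauchy interlacing, $Y$ is admissible. The polynomial

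$$p=\frac1{M(Y)}\sum_j\frac{|\phi_j(a)|}{\phi_j(a)}\,\phi_j$$

has $p(a)=1$ and modulus $1/M(Y)$ on $Y$. Thus

$$\|r_k\|\le\|p(\hat T)r_0\|=\|r_0\|\,\|p(H)e_1\|=\|r_0\|/M(Y).$$

In the diagonal example, $\|r_0\|^2=M(Y)$. Every $p\in\Pi_k$ with $p(a)=1$ satisfies

$$1\le\sum_j|\phi_j(a)|\,|p(y_j)|\le\|r_0\|\,\|p(\hat T)r_0\|,$$

which gives the reverse inequality.

b) We have $M(Y\cup\{y\})\to M(Y)$ as $|y|\to\infty$. Also $E_{0,m}=1$. ∎

The next result expresses $M$ through real polynomials. Let $\mathcal Q(Y)$ be the set of real $Q\in\Pi_{k+1}$ for which $Q(y_j)/|y_j-a|$ takes the values $\pm1$ alternately.

**Proposition 2.** *Let $\Omega$ be a nonzero real multiple of $\prod_j(z-y_j)$. Every $Q\in\mathcal Q(Y)$ satisfies*

$$|Q(a)|\ge M(Y)\operatorname{Im}a.$$

*Equality holds exactly when $Q(a)/\Omega(a)$ is purely imaginary, and this occurs for some $Q\in\mathcal Q(Y)$.*

*Proof.* The residues $Q(y_j)/\Omega'(y_j)$ of $Q/\Omega$ have a common sign, and its value at infinity is real. Partial fractions give

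$$\left|\operatorname{Im}\frac{Q(a)}{\Omega(a)}\right|
=\sum_j\frac{\operatorname{Im}a}{|\Omega'(y_j)|\,|a-y_j|}
=\frac{M(Y)\operatorname{Im}a}{|\Omega(a)|}.$$

The set $\mathcal Q(Y)$ is nonempty by interpolation. Adding a real multiple of $\Omega$ to $Q$ removes the real part of $Q(a)/\Omega(a)$. ∎

## 3. The exact worst-case residual

For a probability measure $\nu$ with compact real support, define

$$u(x)=\int\log|x-t|\,d\nu(t)-\log|x-a|,\qquad x\in\mathbb R.$$

We call $(\nu,\xi,\eta)$, with $\xi,\eta\ge0$, a *certificate* if $u$ is continuous, $u=-\xi$ on $S$, and $u\le\eta$ on $\mathbb R$. By Fubini's theorem, every potential $v$ with measure $\mu$ then satisfies

$$v(a)=\int v\,d\nu-\int u\,d\mu
\ \ge\ \int v\,d\nu+\xi\,\mu(S)-\eta\,\mu(\mathbb R\setminus S). \tag{7}$$

Set

$$\Gamma=2\operatorname{Im}a\,\exp\Big(-\int\log|x-a|\,d\nu(x)\Big).$$

**Proposition 3.** *For $0\le m<k$ and every certificate,*

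$$E_{k,m}(a)\le\Gamma\,e^{-(k-m)\xi+(m+1)\eta}. \tag{8}$$

*Proof.* Let $Y$ be admissible, and let $Q\in\mathcal Q(Y)$ have degree exactly $k+1$. The function $Q(x)/|x-a|$ takes every value in $(-1,1)$ between any two consecutive nodes. At least $k-m$ of these $k$ intervals lie in $S$.

The signs of $Q$ at $y_0$ and $y_k$ differ by the factor $(-1)^k$, whereas those at $-\infty$ and $+\infty$ differ by $(-1)^{k+1}$. Hence $Q(x)/|x-a|$ runs from $\pm1$ to $\mp\infty$ on one of the two unbounded intervals. It follows that, for $0<|y|<1$, all $2k+2$ zeros of $Q^2-y^2d$ are real. They are bounded uniformly in $y$, and at least $2(k-m)$ of them lie in $S$. Consequently,

$$v(z)=\frac1{2\pi}\int_0^\pi\log\big|4\big(Q(z)^2-d(z)\cos^2t\big)\big|\,dt$$

is a potential whose measure satisfies $\mu(\mathbb R)=k+1$ and $\mu(S)\ge k-m$.

Since $d(a)=0$, we have $v(a)=\log|2Q(a)|$. For real $x$, (6) gives

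$$v(x)=\log|x-a|+g_S\big(Q(x)/|x-a|\big)\ge\log|x-a|.$$

Thus, by (7),

$$\log|2Q(a)|\ge\int\log|x-a|\,d\nu(x)+(k-m)\xi-(m+1)\eta.$$

Applying this to $Q+\delta\Omega$ and letting $\delta\to0$ removes the restriction on the degree. Now choose $Q$ with equality in Proposition 2 and use Proposition 1. ∎

Next we construct certificates for $\operatorname{Re}a>0$. In this case

$$c_0:=\min_{x>1}\frac{d(x)}{x^2-1}\in(0,1).$$

For $c_0<c<1$, the quadratic $d(z)-c(z^2-1)$ has two zeros $1<\gamma_1<\gamma_2$. Put

$$J=[\gamma_1,\gamma_2],\qquad \Sigma=S\cup J,\qquad W(z)=\sqrt{\frac{d(z)}{c(z^2-1)}-1},$$

where $W$ is analytic outside $\Sigma$ and $W(\infty)>0$. With $w(x)=\operatorname{Im}a\,|W(x)|/d(x)$, define

$$d\nu=\frac{w(x)}\pi\,dx\ \text{ on }\Sigma,\qquad
\xi=\int_{-\infty}^{-1}w(x)\,dx,\qquad
\eta=\int_{\gamma_2}^{\infty}w(x)\,dx. \tag{9}$$

**Proposition 4.** *Formula (9) defines a certificate, and $u=\eta$ on $J$.*

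*Proof.* In the upper half-plane,

$$2\arg W(z)=\arg(z-\gamma_1)+\arg(z-\gamma_2)-\arg(z-1)-\arg(z+1)\in(0,2\pi).$$

As $W(a)^2=-1$, this shows $W(a)=i$. It also shows that $W(x+i0)=i|W(x)|$ in the interior of $\Sigma$, that $W<0$ on $(1,\gamma_1)$, and that $W>0$ on the real line outside $[-1,\gamma_2]$. The function

$$\frac{d'(z)}{2d(z)}-\operatorname{Im}a\,\frac{W(z)}{d(z)}$$

therefore has removable singularities at $a$ and $\bar a$. It equals $1/z+O(z^{-2})$ at infinity, and its imaginary part on the upper side of $\Sigma$ is $-w$. Its endpoint singularities are at worst inverse square roots. By Cauchy's formula, it equals $\int(z-x)^{-1}d\nu(x)$, and $\nu$ has mass one.

The function $u$ is continuous and vanishes at $\pm\infty$. Away from the four endpoints,

$$u'(x)=-\operatorname{Im}a\,\frac{\operatorname{Re}W(x+i0)}{d(x)}.$$

So $u$ decreases from $0$ to $-\xi$, is constant on $S$, increases across the gap, is constant on $J$, and finally decreases from $\eta$ to $0$. ∎

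The interval $J$ grows continuously with $c$. It shrinks to a point as $c\downarrow c_0$, while $\gamma_2\to\infty$ as $c\uparrow1$. Hence $\omega_\infty(J)$ and $\omega_a(J)$ are continuous and strictly increasing in $c$. Both tend to $0$ at $c_0$, and $\omega_\infty(J)\to1$ at $c=1$. For $0\le m<k$, there is thus a unique $c$ with

$$k\,\omega_\infty(J)+\omega_a(J)=m+1. \tag{10}$$

**Theorem 1.** *Let $0\le m<k$ and $\operatorname{Im}a>0$.*

*a) If $\operatorname{Re}a>0$, then, with the certificate given by (9) and (10),*

$$E_{k,m}(a)=\Gamma\,e^{-(k-m)\xi+(m+1)\eta}. \tag{11}$$

*The supremum is attained by a real diagonal $T$ of order $k+1$ with exactly $m$ eigenvalues below $\alpha$ and none above $\beta$.*

*b) If $\operatorname{Re}a=0$, then*

$$E_{k,m}(a)=\frac{2}{R^{k-m}+R^{k-m-2}}. \tag{12}$$

*Proof.* a) By Propositions 3 and 4, it remains to construct an example. Let

$$v(z)=k\,g_\Sigma(z)+\tfrac12\big(g_\Sigma(z,a)+g_\Sigma(z,\bar a)+\log|d(z)|\big).$$

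By (5) and $\omega_a=\omega_{\bar a}$, this is a potential with measure $\mu=k\omega_\infty+\omega_a$. By (10), $\mu(J)=m+1$ and $\mu(S)=k-m$. Moreover, $v(x)=\log|x-a|$ on $\Sigma$. Equality holds in (7), so

$$v(a)=\int\log|x-a|\,d\nu(x)+(k-m)\xi-(m+1)\eta. \tag{13}$$

Since $\mu(S)$ and $\mu(J)$ are integers, there is a single-valued analytic function $\Phi$ on $\mathbb C\setminus\Sigma$ with $|\Phi|=e^v$ and $\Phi>0$ on $(\gamma_2,\infty)$. Its boundary values on $\Sigma$ are

$$\Phi(x\pm i0)=|x-a|\,e^{\pm i\theta(x)},\qquad \theta(x)=\pi\mu([x,\infty)).$$

The continuous function $\theta/\pi$ decreases strictly from $k+1$ to $m+1$ on $S$, and from $m+1$ to $0$ on $J$. Define

$$Q=\frac12\Big(\Phi+\frac d\Phi\Big),\qquad \Omega=\frac1{2W}\Big(\Phi-\frac d\Phi\Big).$$

From either side of $\Sigma$, their boundary values are $|x-a|\cos\theta$ and $|x-a|\sin\theta/|W|$, respectively. Their growth at the endpoints is at most that of an inverse square root, so both functions are entire. By their behavior at infinity, they are real polynomials of degree $k+1$.

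The polynomial $\Omega$ vanishes at the $k-m+1$ points of $S$ where $\theta/\pi=k+1,\dots,m+1$. It also vanishes at the $m$ interior points of $J$ where $\theta/\pi=m,\dots,1$. These $k+1$ zeros form an admissible set $Y$, and $Q\in\mathcal Q(Y)$. Since $d(a)=0$,

$$Q(a)=\Phi(a)/2,\qquad Q(a)/\Omega(a)=W(a)=i.$$

Proposition 2 yields $1/M(Y)=2\operatorname{Im}a\,e^{-v(a)}$. By (13), this is the right-hand side of (11). Proposition 1 supplies the matrix and the starting residual. Points of $J$ correspond to eigenvalues of $T$ below $\alpha$.

b) Proposition 1b) gives $E_{k,m}\ge E_{k-m}$, and by [9] the latter is the right-hand side of (12).

For the upper bound, let $\nu$ be the harmonic measure $\omega_a$ of $S$. By (5), $u=g_S(\cdot,a)-\log R$. Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, so that $a$ corresponds to $\zeta=iR$. For real $z\notin S$,

$$e^{2g_S(z,a)}=\frac{1+R^2\zeta^2}{R^2+\zeta^2}\le R^2.$$

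Thus $(\nu,\log R,0)$ is a certificate. The function $\log|\frac R2(1+R^{-2}\zeta^{-2})|$ is bounded and harmonic outside $S$, and it equals $\log|z-a|$ on $S$. Evaluation at $\zeta=iR$ gives

$$\Gamma=\frac{R-R^{-1}}{\frac R2(1-R^{-4})}=\frac2{1+R^{-2}}.$$

Now apply (8). ∎

**Remark 1.** The use of an auxiliary interval fixed by a harmonic measure condition comes from Yuditskii's solution for $m=0$ [15]. For $m>0$, this interval carries the worst outliers. Propositions 3 and 4 show that no other placement, on either side of $S$, is worse.

A standard adversary argument (see Nemirovsky [13]) extends the lower bound beyond Krylov methods.

**Corollary 1.** *Let $\operatorname{Re}a>0$, $m<k$, $n\ge2k+1$, and let $b\in\mathbb C^n$ be a unit vector. Suppose a deterministic algorithm accesses $T$ only through at most $k-1$ matrix-vector products. Then, for some $T\in\mathcal T_m$ of order $n$, its output $x$ satisfies $\|b-Ax\|\ge E_{k,m}(a)$.*

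*Proof.* Let $H$ be the Lanczos tridiagonal form of the matrix in Theorem 1a), with the extremal starting residual as first basis vector. We may assume that there are exactly $k-1$ queries $q_1,\dots,q_{k-1}$. Put $q_k=x$ and $v_1=b$. When $q_j$ is known, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j,q_1,\dots,q_j$. Set

$$V=(v_1,\dots,v_{k+1}),\qquad T=VHV^H+\beta(I-VV^H).$$

As $H$ is tridiagonal, $Tq_j$ involves only $q_j$ and $v_1,\dots,v_{j+1}$, so the queries can be answered in order. The last component of $V^Hx$ is zero. Hence $V^Hx$ lies in the $k$th Krylov space of $H$ and $e_1$, and

$$\|b-Ax\|\ge\|e_1-(H+i\sigma I)V^Hx\|\ge E_{k,m}(a).\qquad∎$$

## 4. Error bounds

In this section, $\operatorname{Re}a>0$ and $1\le m<k$. We now choose $c$ by the condition $k\,\omega_\infty(J)=m$ and put

$$G_{k,m}=k\,g_\Sigma(a).$$

Let $\mathcal V_{k,m}$ be the set of potentials which are nonnegative on $\mathbb R$ and whose measures satisfy $\mu(\mathbb R)\le k$ and $\mu(S)\ge k-m$. By (7), every certificate gives $v(a)\ge(k-m)\xi-m\eta$ on $\mathcal V_{k,m}$. For the present $c$, equality holds at $v=kg_\Sigma$. Therefore

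$$G_{k,m}=\min_{v\in\mathcal V_{k,m}}v(a)=\max_{(\nu,\xi,\eta)}\big((k-m)\xi-m\eta\big), \tag{14}$$

where the maximum is over all certificates.

The ME iterate of [8] minimizes $\|x_\star-x\|$, where $x_\star=A^{-1}b$, over

$$x\in x_0+A^H\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}.$$

Let $F_{k,m}(a)$ be the supremum of its relative error $\|x_\star-x_k\|/\|x_\star-x_0\|$ over $T\in\mathcal T_m$ and $r_0\neq0$.

**Theorem 2.** *For $\operatorname{Re}a>0$, $\operatorname{Im}a>0$, and $1\le m<k$,*

$$e^{-G_{k,m}}\le E_{k,m}(a)\le\frac1{\cosh G_{k,m}}, \tag{15}$$

$$E_{k+1,m}(a)\le F_{k,m}(a)\le\frac1{\cosh G_{k+1,m+1}}. \tag{16}$$

*Proof.* Take the certificate of Theorem 1a). Integration against the Poisson measure $\operatorname{Im}a\,dx/(\pi d(x))$ sends $\log|x-t|$ to $\log|a-t|$ for real $t$. It sends $\log|x-a|$ to $\log(2\operatorname{Im}a)$. Thus $u\le\eta$ implies $-\log\Gamma\le\eta$. The lower bound in (15) follows from (11) and (14).

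For the upper bounds, we use inverse polynomial images of $S$, a familiar device for Chebyshev polynomials (e.g. [6]). Let a real $P\in\Pi_{k+1}$ take the values $\pm1$ alternately on an admissible $Y$. For $|y|<1$, the polynomial $P-y$ has a zero between any two consecutive nodes, and so all its zeros are real. By (6), $g_S\circ P$ is a nonnegative potential with

$$\mu(\mathbb R)=\deg P,\qquad \mu(S)\ge k-m. \tag{17}$$

For MR, take $\deg P=k$. Choose unimodular numbers $\tau_\pm$ such that $p=\frac12(\tau_+(1+P)+\tau_-(1-P))$ satisfies

$$p(a)=\tfrac12\big(|1+P(a)|+|1-P(a)|\big)=\cosh g_S(P(a)).$$

Since $|p|=1$ on $Y$, we have $M(Y)\ge p(a)$. By (14) and (17), $p(a)\ge\cosh G_{k,m}$. This proves (15).

The ME error is the minimum of $\|p(\hat T)(x_\star-x_0)\|$ over $p=1-dq$, $q\in\Pi_{k-1}$. These polynomials lie in $\Pi_{k+1}$ and satisfy $p(a)=1$, which gives the lower bound in (16).

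For the upper bound, choose a real $q$ that minimizes the maximum $\delta$ of $|p|$ on the spectrum of $\hat T$. The relative error is at most $\delta\le1$, and we may assume $\delta>0$. Since $d>0$ on $\mathbb R$, Haar's condition holds, and $P=p/\delta$ alternates at $k+1$ eigenvalues. These form an admissible set. By (17), $g_S\circ P\in\mathcal V_{k+1,m+1}$. Hence

$$1/\delta=P(a)=\cosh g_S(P(a))\ge\cosh G_{k+1,m+1}.\qquad∎$$

Thus (2) extends to every $m$ with $G_{k,m}$ in place of $k\log R$. We next estimate $G_{k,m}$ in elementary terms. Put

$$t_1=\tan\big(\tfrac12\arg(a-1)\big),\qquad t_2=\cot\big(\tfrac12\arg(a+1)\big).$$

**Proposition 5.** *Let $m\ge1$ and $L>0$. If*

$$k^2\ge\Big(m+\frac{t_1L}{\pi}\Big)^2+\frac{t_2}{4}\,L\,(\pi m+t_1L), \tag{18}$$

*then $k>m$ and $G_{k,m}\ge L$.*

*Proof.* Clearly $k>m$. In the upper half-plane, consider the analytic function $\Theta=\rho+i\psi$, where

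$$\rho=g_\Sigma>0,\qquad \psi(z)=\int\arg(z-x)\,d\omega_\infty(x)\in(0,\pi).$$

We apply the maximum principle for bounded harmonic functions twice. Finitely many boundary points may be disregarded.

First, $\arg\cosh(\Theta/2)$ lies in $(0,\pi/2)$ and tends to $\pi/2$ on $(-\infty,-1)$. It is therefore at least $\frac12\arg(z+1)$. At $z=a$, this reads

$$\tanh(\rho/2)\tan(\psi/2)\ge1/t_2. \tag{19}$$

Second, let $\psi_1>\pi m/k$. Since $\omega_\infty(J)=m/k$, we have $\psi<\psi_1$ near each real $x>1$. Thus $\arg(\Theta-i\psi_1)$, which lies in $(-\pi/2,\pi/2)$, is at most $\frac12\arg(z-1)$. Letting $\psi_1\downarrow\pi m/k$, we obtain at $z=a$

$$\psi\le\pi m/k+t_1\rho. \tag{20}$$

The partial fraction expansion of the cotangent shows that $(1/y-\cot y)/y$ increases on $(0,\pi/2]$. Hence $\cot y\ge1/y-4y/\pi^2$ there. Together with (19), this gives

$$1\le\psi^2/\pi^2+t_2\rho\psi/4.$$

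Multiply by $k^2$ and insert (20). The result is the reverse of (18), with $G_{k,m}=k\rho$ in place of $L$. The right-hand side of (18) is strictly increasing in $L$, so $G_{k,m}\ge L$. ∎

## 5. Iteration counts in terms of the inertia

From now on, $[\alpha,\beta]=[0,\beta]$ and $a=1+2i\sigma/\beta$. Then $\mathcal T_m$ contains every $T$ with $\lambda_{\max}(T)\le\beta$ and at most $m$ negative eigenvalues. The extremal matrices of Theorem 1a) are of this kind. Let $N$ be the least $k$ with $E_{k,m}(a)\le\varepsilon$. We use the notation (3) and put $L_0=\log(1/\varepsilon)$.

**Theorem 3.** *For $m\ge1$ and $0<\varepsilon<1$, we have $N>m$ and*

$$\sqrt{\frac{\kappa-1}{2}\,L_0\sqrt{L_0^2+\pi^2m^2}}\ \le\ N\ \le\
\left\lceil\sqrt{\frac\kappa2\,L(L+\pi m)+\Big(m+\frac L\pi\Big)^2}\ \right\rceil. \tag{21}$$

*In particular, (4) holds. For $\kappa\ge2$ and $\varepsilon\le1/2$, the number $N$ lies between two absolute positive multiples of $m+\sqrt{\kappa L(L+m)}$.*

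*Proof.* Here $t_1=1$ and $t_2=\kappa+\sqrt{\kappa^2-1}\le2\kappa$. Since $1/\cosh L<\varepsilon$, the upper bound follows from (15) and Proposition 5. Proposition 1b) gives $N>m$.

For the lower bound, set $k=N$, $\psi_0=\pi m/k$, and $\lambda=\cos^2(\psi_0/2)$. The map $z\mapsto\lambda(z+1)-1$ takes $S$ onto $[-1,\cos\psi_0]$. This interval has mass $1-m/k$ for the equilibrium measure of $S$. Hence

$$k\,g_S(\lambda(z+1)-1)\in\mathcal V_{k,m}.$$

By (14) and (15), $L_0\le k\rho$, where $\rho=g_S(\cos\psi_0+2i\lambda\sigma/\beta)$. The level curve $g_S=\rho$ is the ellipse with semi-axes $\cosh\rho$ and $\sinh\rho$. Therefore

$$(2\lambda\sigma/\beta)^2=\tanh^2\rho\,(\sinh^2\rho+\sin^2\psi_0).$$

Using $\lambda\le1$ and $\sin\psi_0/\lambda=2\tan(\psi_0/2)\ge\psi_0$, we get

$$\sinh\rho\,\sqrt{\sinh^2\rho+\psi_0^2}\le\frac{2\sigma}\beta\cosh\rho.$$

Omitting $\psi_0$ and solving the resulting quadratic inequality gives $\cosh\rho\le(\kappa+1)\sigma/\beta$. Since $\beta^2/\sigma^2=\kappa^2-1$, it follows that

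$$\rho\sqrt{\rho^2+\psi_0^2}\le\frac2{\kappa-1}.$$

Multiplication by $k^2$ yields the lower bound. The remaining assertions follow by comparing the two sides of (21). ∎

For $\kappa=10^6$ and $\varepsilon=10^{-6}$, the bounds (21), rounded outward, are as follows. The estimate (2) with $\alpha=-\beta$ requires about $1.45\cdot10^7$ steps in each case.

| $m$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| lower bound | 9 800 | 15 300 | 46 500 | 147 000 |
| upper bound | 11 400 | 18 300 | 48 900 | 152 000 |

**Remark 2.** By (16), the worst-case number of ME steps for relative error $\varepsilon$ is at least $N-1$. It is at most the upper bound in (21) with $m+1$ in place of $m$. So ME has the same order and the same asymptotics (4).

**Remark 3.** A system with matrix $T+i\sigma D$, where $D$ is positive definite and diagonal, is reduced to (1) in [8] by passing to $D^{-1/2}TD^{-1/2}$. This congruence preserves the number of negative eigenvalues. The upper bound in (21) thus holds for residuals in the $D^{-1}$-norm whenever $T$ has at most $m$ negative eigenvalues, counted with multiplicity, and $\beta D-T$ is positive semidefinite.

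## 6. Polynomial preconditioning

The preconditioners considered in [8, Section 6] satisfy $s(A)A=q(T)+i\tau I$ with a real polynomial $q$ and real $\tau$. Equivalently,

$$s(A)A=f(\hat T)-f(a)I$$

for a real polynomial $f$, which we take to be nonconstant of degree at most $l$. One step then costs at most $l$ products with $T$. With right preconditioning, the MR residual norm is

$$\min\{\|p(f(\hat T))r_0\|:\ p\in\Pi_k,\ p(f(a))=1\}. \tag{22}$$

For a fixed $f$, let $N_f$ be the least $k$ for which (22) is at most $\varepsilon\|r_0\|$ for all $T\in\mathcal T_m$ and all $r_0$. We put $N_f=\infty$ if there is no such $k$. The Chebyshev polynomial of degree $l$ is denoted by $C_l$.

**Theorem 4.** *Let $m,l\ge1$, $\kappa\ge2$, and $0<\varepsilon\le1/2$.*

*a) Every such $f$ satisfies $N_f\ge\max\{m+1,\,N/l\}$.*

*b) There is a $\lambda\in(0,1]$, depending only on $\kappa$ and $l$, such that $f(z)=C_l(\lambda(z+1)-1)$ satisfies*

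$$N_f\le C\,(m+N/l)$$

*with an absolute constant $C$. If $l^2(m+L)/(\kappa L)\to0$, one can take $\lambda=1$, and then*

$$l\,N_f\le(1+o(1))\sqrt{\tfrac\kappa2\,L(L+\pi m)}. \tag{23}$$

*c) Let $l\ge2$, and let the preconditioner instead be built from $C_l$ on $[\lambda_{\min}(T),\lambda_{\max}(T)]$, as in [8, Theorem 6]. For every $k\ge1$, there are a matrix $T$ with $\|T\|=\beta$ and one negative eigenvalue, and a vector $r_0$, such that the relative residual after $k$ steps exceeds $e^{-kl\sigma/\beta}$. Hence a reduction by $\varepsilon$ can be guaranteed only if $kl>L_0\sqrt{\kappa^2-1}$.*

*Proof.* a) The polynomial $p\circ f$ in (22) belongs to $\Pi_{kl}$ and equals one at $a$. Hence $lN_f\ge N$.

For $k\le m$, let $\hat T$ have one eigenvalue in $S$ and $k$ others, and send these to infinity one after another. Their images under $f$ also tend to infinity. As in Proposition 1b), the sum $M$ for the image nodes, evaluated at $f(a)$, can be made arbitrarily close to one. The diagonal example of Proposition 1 then shows $N_f>m$.

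b) For a point $\cosh(\rho+i\psi)$ with $\rho>0$ and $0<\psi<\pi$, the half-angle formulas give

$$t_1=\coth(\rho/2)\tan(\psi/2),\qquad t_2=\coth(\rho/2)\cot(\psi/2). \tag{24}$$

Write $a=\cosh(\rho_*+i\psi_*)$ and $t=\kappa+\sqrt{\kappa^2-1}$. By (24),

$$\tan(\psi_*/2)=\tanh(\rho_*/2)=t^{-1/2}.$$

Thus $2/\sqrt{t+1}\le\psi_*\le2/\sqrt t\le\rho_*$. Since $\kappa\ge2$, we also have $\psi_*<1$. For every $\lambda\in(0,1]$, the proposed $f$ maps $S$ into $S$. So the relative residual in (22) is at most $E_{k,m}(f(a))$.

Suppose first that $l\psi_*<\pi/2$, and take $\lambda=1$. Then $f(a)=\cosh(l\rho_*+il\psi_*)$ lies in the open first quadrant. Put $y=l\psi_*/2<\pi/4$. By (24), the parameters of $f(a)$ satisfy

$$t_1\le\coth y\,\tan y=1+O(l^2/\kappa),\qquad
t_2\le\coth y\,\cot y\le\frac{2\kappa}{l^2}\big(1+O(l^2/\kappa)\big),$$

with absolute constants. Proposition 5 and (15) give

$$N_f\le1+\big(1+O(l^2/\kappa)\big)\sqrt{\frac{\kappa}{2l^2}\,L(L+\pi m)+\Big(m+\frac L\pi\Big)^2}.$$

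In this case $l=O(\sqrt\kappa)$, so Theorem 3 yields $N_f=O(m+N/l)$. If $l^2(m+L)/(\kappa L)\to0$, we are eventually in this case, and (23) follows as well.

Now suppose that $l\psi_*\ge\pi/2$. Write $\lambda(a+1)-1=\cosh(\rho+i\psi)$. As $\lambda$ decreases from $1$ to $0$, the angle $\psi$ moves continuously from $\psi_*$ to $\pi$. Choose $\lambda$ so that $\psi$ is the least odd multiple of $\pi/(2l)$ that is at least $\psi_*$. This is possible because that multiple is less than $\psi_*+\pi/l\le3\psi_*<3$.

The parameter $t_2=t$ does not depend on $\lambda$. By (24),

$$\rho\ge2\tanh(\rho/2)=\frac{2\cot(\psi/2)}{t}\ge\frac{2\cot(3\psi_*/2)}{t}\ge\frac{c_1}{\sqrt\kappa}$$

with an absolute $c_1>0$. Moreover, $f(a)=\pm i\sinh(l\rho)$ is purely imaginary. Formula (12) gives $E_{k,m}(f(a))\le2e^{-(k-m)l\rho}$ for $k>m$. Therefore

$$N_f\le m+1+\frac{L}{l\rho}=O(m+N/l).$$

c) We take the extreme eigenvalues to be $\pm\beta$. The preconditioned method is then MR for $C_l(T/\beta)$ with normalization point $\tilde a=C_l(-i\sigma/\beta)$. Here

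$$g_S(\tilde a)=l\operatorname{arsinh}(\sigma/\beta)\le l\sigma/\beta.$$

By (2) and $E_{k,0}=E_k$, some diagonal matrix with spectrum in $S$ and some starting vector give a relative residual greater than $e^{-kl\sigma/\beta}$ for this normalization point. For $l\ge2$, the polynomial $C_l$ maps $[0,1]$ onto $S$. The diagonal matrix can therefore be written as $C_l(T'/\beta)$ with the spectrum of $T'$ in $[0,\beta]$. Put $T=T'\oplus\operatorname{diag}(-\beta,\beta)$ and extend the starting vector by zeros. ∎

**Remark 4.** Part c) is consistent with [8, Theorem 6], where optimality refers to an enclosing interval as the only information. It shows what is lost when the inertia is also known. For fixed $m$, $l\ge2$, and $\varepsilon$, the preconditioner based on the extreme eigenvalues needs at least of order $\kappa$ products in the worst case. The preconditioner based on $[0,\beta]$ needs only of order $\sqrt\kappa$.
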